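# On the Exponential Worst-Case Tracking Error of a Dynamic Average Consensus Algorithm at Admissible Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how large the tracking error of a dynamic average consensus algorithm can be when a common constant delay $\tau$ is admissible, that is, leaves the algorithm exponentially stable. The $N$ agents interact over a strongly connected and weight-balanced (SCWB) digraph, scaled to have unit gain and weighted degrees at most one. Moradian and Kia computed the admissible range from the Laplacian eigenvalues and showed that it contains $[0,1/2)$. We show that, in the worst case, $1/2$ is exactly where the eigenvalues stop controlling the error.

For $\tau\le 1/2$, the error per unit input rate is at most $192N$ times the inverse convergence rate. In contrast, we construct weighted SCWB digraphs with at most three out-neighbors per agent and the Laplacian spectrum of the complete graph. On them, every fixed $\tau\in(1/2,\pi/2)$ is admissible with a convergence rate independent of $N$, yet the error grows exponentially in $N$. The growth exponent is the largest possible for this spectrum and degree bound. We also give an exponential lower bound for every SCWB digraph that contains a long chain of unit-weight links, at admissible delays above $1/2$. In discrete time, a one-step delay produces exponential error on our digraphs for every step size in $(1/3,1)$.

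## I. Introduction

In dynamic average consensus, each agent observes a time-varying reference signal and follows the network-wide average of these signals by communicating with its neighbors. Such algorithms are building blocks in distributed estimation, formation control and optimization [2], [3]. Under communication delay, the algorithm must remain stable and its tracking error must remain small. We show that these two requirements can have different delay thresholds on balanced directed networks.

Delay margins of static consensus have been studied extensively [4]–[6]. For the dynamic algorithm of [2] over SCWB digraphs, Moradian and Kia [1] obtained the exact admissible range $[0,\bar\tau)$ and the convergence rate $\rho_\tau$ from the Laplacian eigenvalues. Throughout this range they bound the error by $\gamma\kappa_\tau/\rho_\tau$, where $\gamma$ bounds the rate of change of the references. The size of the gain $\kappa_\tau$ is not estimated. They also prove the degree bound $\bar\tau\ge 1/(2\beta\mathsf d^{\max})$, where $\beta$ is the algorithm's gain and $\mathsf d^{\max}$ is the maximum weighted degree.

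Eigenvalues are known to misrepresent non-normal systems [7]. The constant $1/2$ is the classical string stability threshold in car following [8], and amplification along vehicle strings is well studied [9], [10]. Those strings are open, whereas weight balance forces every flow to return. The simplest way to return it, a long directed ring, becomes unstable just above the degree bound. Balanced digraphs with the spectrum of the complete graph include de Bruijn digraphs and the poorly expanding matrices of Mehta and Schulman [11], which are the closest earlier construction. That work does not treat delay. We know of no earlier lower bound, exponential in $N$, on the tracking error of a balanced digraph at an admissible delay.

In this paper, we determine how far the error bound of [1] can be improved. With $\beta=1$ and $\mathsf d^{\max}\le1$, our results are as follows.

- For $\tau\le1/2$, the rate $\rho_\tau$ bounds the error up to a factor $O(N)$ on every SCWB digraph (Theorem III.1).
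- For $1/2<\tau<\pi/2$, the error is exponential in $N$ on an explicit sparse weighted digraph whose nonzero Laplacian eigenvalues all equal one. Its exponent is optimal for this spectrum (Theorem III.2).
- On that digraph, an exponentially small change of weights makes such a delay inadmissible, and we find the critical exponent (Theorem III.3).
- If a SCWB digraph contains a long chain of links of weight $w$ with $w\tau>1/2$, the algorithm is either not exponentially stable or has error exponential in the chain's length (Theorem III.4).
- For the same spectrum, the discrete-time algorithm has an analogous transition at its own degree bound (Theorem III.5).

*Notations:* We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\mathbf e_k$ for the unit vectors, and $\Pi=I-\frac1N\mathbf 1\mathbf 1^\top$. A hat denotes the Laplace transform. The positive constants $c,c_1,c_2,\dots$ depend neither on $N$ nor on the digraph.

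A weight $a_{ij}>0$ means that agent $i$ listens to its out-neighbor $j$. The Laplacian $L$ of a SCWB digraph commutes with $\Pi$, and its eigenvalues on $\mathbf 1^\perp$ are $\lambda_2,\dots,\lambda_N$. If $\mathsf d^{\max}\le1$, then $P=I-L$ is doubly stochastic, so $\|P\|\le1$ and $\|L\|\le2$. Conversely, a doubly stochastic $P$ with simple eigenvalue $1$ defines a SCWB digraph with weights $P_{ij}$, $i\ne j$, and Laplacian $I-P$.

## II. Problem Statement

The algorithm studied in [1] is

$$x^i=z^i+r^i,\qquad \dot z^i(t)=-\beta\sum_{j=1}^N a_{ij}\big(x^i(t-\tau)-x^j(t-\tau)\big),\qquad z^i(0)=0. \tag{1}$$

All signals vanish for $t<0$, and the references $r^i$ are locally absolutely continuous for $t\ge0$. We absorb $\beta$ into the weights and take $\beta=1$.

The tracking error $p=x-\frac1N\mathbf 1\mathbf 1^\top r$ satisfies

$$p(t)=\Phi(t)r(0)+\int_0^t\Phi(t-s)\dot r(s)\,ds .$$

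Here $\dot\Phi(t)=-L\Phi(t-\tau)$, $\Phi(0)=\Pi$, and $\Phi(t)=0$ for $t<0$. Thus $\hat\Phi(s)=M(s)^{-1}\Pi$, where $M(s)=sI+e^{-s\tau}L$ is inverted on $\mathbf 1^\perp$.

Let $-\rho_\tau$ be the largest real part of a root of $s+\lambda_je^{-s\tau}=0$, over $j\ge2$. By [1, Lemma III.1], $\tau$ is admissible, meaning $\rho_\tau>0$, if and only if

$$\tau<\bar\tau=\min_{j\ge2}\frac{\pi/2-|\arg\lambda_j|}{|\lambda_j|}.$$

Gershgorin's theorem gives $|\lambda_j|\le2\mathsf d^{\max}\cos(\arg\lambda_j)$, so $\bar\tau>1/(2\mathsf d^{\max})$.

For an admissible delay, define the *tracking gain* $\Gamma$ and the frequency gain $K$ by

$$\Gamma=\sup_{\|\Pi\dot r\|_\infty\le1}\ \limsup_{t\to\infty}\|p(t)\|,\qquad K=\sup_{\operatorname{Re}s\ge0}\|\hat\Phi(s)\|=\sup_{\omega\in\mathbb R}\|\hat\Phi(\mathrm i\omega)\|.$$

Sinusoidal inputs and the convolution formula give

$$K/\sqrt2\le\Gamma\le\int_0^\infty\|\Phi(t)\|\,dt. \tag{2}$$

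The error bound of [1] rests on an estimate $\|\Phi(t)\|\le\kappa e^{-\rho t}$. By (2), every such estimate has $\kappa/\rho\ge\Gamma$.

The discrete-time algorithm, with step size $\delta$ and integer delay $d$, is

$$x(k)=z(k)+r(k),\qquad z(k+1)=z(k)-\delta Lx(k-d),\qquad z(0)=0. \tag{3}$$

Its tracking gain is defined in the same way, with $\Delta r(k)=r(k+1)-r(k)$ in place of $\dot r$.

Let $\mathcal C_N$ be the class of SCWB digraphs with $\mathsf d^{\max}\le1$ and $\lambda_2=\dots=\lambda_N=1$. It contains the complete graph with weights $1/N$, whose tracking gain does not depend on $N$. All its members have $\bar\tau=\pi/2$ and the same rate $\rho_\tau$. Our objective is to find how large $\Gamma$ can be, in $\mathcal C_N$ and in general.

## III. Tracking Error Analysis in the Presence of a Constant Communication Delay

### A. Continuous-time case

Set $\zeta(s)=1+se^{s\tau}$. Then

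$$\hat\Phi(s)=e^{s\tau}(\zeta(s)I-P)^{-1}\Pi,\qquad |\zeta(\mathrm i\omega)|^2=1+\omega^2-2\omega\sin\omega\tau. \tag{4}$$

Let $\mu=\min_\omega|\zeta(\mathrm i\omega)|$. By (4), $\mu=1$ for $\tau\le1/2$ and $\mu<1$ for $\tau>1/2$. For $\tau<\pi/2$ we have $\mu>0$, because $\tau$ is admissible for $\mathcal C_N$.

We begin with delays up to the degree bound.

**Lemma III.1** (Scalar frequency bound). *If $\tau$ is admissible, then $|\mathrm i\omega+\lambda_je^{-\mathrm i\omega\tau}|\ge\rho_\tau/8$ for all real $\omega$ and all $j\ge2$.*

*Proof.* The principal branch of the Lambert function has real part at least $-1$ [12], so $\rho_\tau\tau\le1$. For $s=\mathrm i\omega+\eta$,

$$e^{-\mathrm i\omega\tau}(se^{s\tau}+\lambda_j)=(\mathrm i\omega+\lambda_je^{-\mathrm i\omega\tau})+(1+\mathrm i\omega\tau)\eta+E,$$

where $E=\mathrm i\omega(e^{\eta\tau}-1-\eta\tau)+\eta(e^{\eta\tau}-1)$. On the circle $|\eta|=\rho_\tau/4$ we have $|\eta\tau|\le1/4$, and hence

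$$|E|\le(0.14|\omega|\tau+0.29)|\eta|\le\tfrac12|1+\mathrm i\omega\tau||\eta|.$$

If the claim failed, Rouché's theorem would give a characteristic root with $|\eta|<\rho_\tau/4$. This contradicts the definition of $\rho_\tau$. ∎

**Theorem III.1** (Tracking up to the degree bound). *On every SCWB digraph, $\tau\le1/(2\mathsf d^{\max})$ implies $\Gamma\le192N/\rho_\tau$.*

*Proof.* Rescale time so that $\mathsf d^{\max}=1$ and $\tau\le1/2$.

*Step 1: $\|\Phi(t)\|\le1$.* Let $y=\Phi v$ and $q=Ly$. Since $\|P\|\le1$, we have $2y^\top q\ge\|q\|^2$. For $t\ge0$, $y(t+\tau)=y(t)-\int_{t-\tau}^tq$. Therefore

$$\frac{d}{dt}\|y(t+\tau)\|^2=-2q(t)^\top y(t+\tau)\le-(1-\tau)\|q(t)\|^2+\int_{t-\tau}^t\|q\|^2 .$$

The integral of the right side over $[0,T]$ is at most $(2\tau-1)\int_0^T\|q\|^2\le0$. Since $y=\Pi v$ on $[0,\tau]$, the claim follows.

*Step 2: $\Gamma\le12K$.* We adapt the Gearhart–Prüss argument [13]. For $\operatorname{Re}s\ge0$, we have $\|M'\|\le2$ and $\|M''\|\le1/2$. With $\epsilon=1/(2K)$, the resolvent identity gives

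$$\|\hat\Phi(\mathrm i\omega)v\|\le(1+2\epsilon K)\|\hat\Phi(\mathrm i\omega+\epsilon)v\|=2\|\hat\Phi(\mathrm i\omega+\epsilon)v\|.$$

For a unit vector $v$, Plancherel's theorem and Step 1 then give

$$\frac1{2\pi}\int\|\hat\Phi(\mathrm i\omega)v\|^2d\omega\le4\int_0^\infty e^{-2\epsilon t}dt=4K.$$

The same holds for $\hat\Phi^\top$, which belongs to the reversed digraph.

The transform of $t^2\Phi(t)$ is $\hat\Phi(2M'\hat\Phi M'-M'')\hat\Phi$. Its middle factor has norm at most $8K+\frac12\le9K$, because $K\ge\|\hat\Phi(0)\|\ge\frac12$. Fourier inversion and the Cauchy–Schwarz inequality give $t^2\|\Phi(t)\|\le36K^2$. Hence

$$\Gamma\le\int_0^\infty\min\{1,36K^2/t^2\}\,dt=12K.$$

*Step 3: $K\le16N/\rho_\tau$.* We follow the idea of Davies and Simon [14]. Put $\zeta=\zeta(\mathrm i\omega)$, so that $|\zeta|\ge1$. On $\mathbf 1^\perp$, the matrix $R=(I-P/\zeta)^{-1}$ satisfies $R+R^*\succeq0$. In a Schur basis it is triangular, and by Lemma III.1 its diagonal entries have modulus at most $8|\zeta|/\rho_\tau$. The $2\times2$ principal minors of $R+R^*$ then bound every entry of $R$ by $16|\zeta|/\rho_\tau$. Thus $\|\hat\Phi(\mathrm i\omega)\|=\|R\|/|\zeta|\le16N/\rho_\tau$. ∎

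Next, we construct the digraphs that rule out any extension of this theorem. For $1\le k<N$, define the doubly stochastic matrices

$$T_k=I-\frac{k}{k+1}(\mathbf e_k-\mathbf e_{k+1})(\mathbf e_k-\mathbf e_{k+1})^\top,\qquad P_N=(T_2T_4\cdots)(T_1T_3\cdots).$$

We call the digraph $\mathcal F_N$ of $P_N$ the *folded ring*. Away from agent 1, its heavy links run up the even agents and down the odd agents. The ratios $k/(k+1)$ are familiar from exact shuffling by adjacent lazy swaps [15]. The construction is also a discrete analogue of the singular damping in [16].

**Lemma III.2** (Properties of the folded ring). *The digraph $\mathcal F_N$ belongs to $\mathcal C_N$, and each agent has at most three out-neighbors and three in-neighbors. Moreover,*

$$g_N(\zeta):=\mathbf e_1^\top(\zeta I-P_N)^{-1}\Pi\mathbf e_1=\zeta^{1-N}\sum_{l=0}^{N-2}\frac{l+1}{N(N-1-l)}\,\zeta^l, \tag{5}$$

*and $N^2\zeta^{N-1}g_N(\zeta)\to(1-\zeta)^{-2}$ locally uniformly in $|\zeta|<1$.*

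*Proof.* Each of the two factors of $P_N$ has a positive diagonal and at most two nonzero entries per row and column. This gives the bound on the neighbors.

We reorder the product by the standard conjugation argument for Coxeter elements. Let $Q$ be a product of $T_1,\dots,T_{N-1}$ in some order, with $T_k$ to the left of $T_{k+1}$. Factors with nonconsecutive indices commute. Hence $Q=AB$, where $A$ collects $T_1,\dots,T_k$ and $B$ collects the rest, each in their original order.

The matrix $B$ is invertible, since $\det T_j=(1-j)/(1+j)\ne0$ for $j\ge2$. The conjugate $BQB^{-1}=BA$ reverses the order of $T_k$ and $T_{k+1}$, and keeps the order of every other consecutive pair. Also, $B$ and $B^\top$ fix $\mathbf e_1$ and $\mathbf 1$. Repeating this step shows that $P_N$ is similar to $C=T_{N-1}\cdots T_1$, and that $(P_N^j\Pi)_{11}=(C^j\Pi)_{11}$ for all $j$.

Let $h_k=\mathbf e_1+\dots+\mathbf e_k-k\mathbf e_{k+1}$ for $1\le k<N$, and $h_0=0$. The nonzero $h_k$ form an orthogonal basis of $\mathbf 1^\perp$, with $\|h_k\|^2=k(k+1)$. The factors $T_j$ with $j<k$ fix $h_k$. Next, $T_kh_k=h_{k-1}$, and the factors with $j>k$ fix $h_{k-1}$. Therefore $Ch_k=h_{k-1}$. So $P_N$ is nilpotent on $\mathbf 1^\perp$, and $\mathcal F_N\in\mathcal C_N$.

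Since $\Pi\mathbf e_1=\sum_kh_k/(k(k+1))$ and $\mathbf e_1^\top h_k=1$ for $k\ge1$,

$$(P_N^j\Pi)_{11}=\sum_{k=j+1}^{N-1}\frac1{k(k+1)}=\frac1{j+1}-\frac1N,\qquad 0\le j\le N-2 .$$

Summing against $\zeta^{-j-1}$ and setting $l=N-2-j$ gives (5). After multiplication by $N^2$, the $l$th coefficient in (5) tends to $l+1$ and is at most $(l+1)(l+2)$. Dominated convergence gives the limit. ∎

Our main theorem shows that the folded ring is, on the exponential scale, the worst digraph with its spectrum and degree bound.

**Theorem III.2** (Tracking beyond the degree bound). *Fix $\tau\in(1/2,\pi/2)$, so that $0<\mu<1$.*

*(a) There are $c_1,c_2$, depending only on $\tau$, such that for all large $N$*

$$c_1N^{-2}\mu^{-N}\le\Gamma(\mathcal F_N)\le\sup_{\mathcal G\in\mathcal C_N}\Gamma(\mathcal G)\le c_2N\mu^{-N}.$$

*The lower bound holds for the error of agent 1 alone, when $r^1$ is a sinusoid independent of $N$ and all other references vanish.*

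*(b) Every SCWB digraph with $\mathsf d^{\max}\le1$ and $\rho_\tau\ge\rho>0$ has $\Gamma\le c_3^N$, where $c_3$ depends only on $\tau$ and $\rho$.*

*Proof.* Choose $\omega_*>0$ with $|\zeta(\mathrm i\omega_*)|=\mu$, and take $r^1(t)=\sin(\omega_*t)/\omega_*$. Note that $|1-\zeta(\mathrm i\omega_*)|=\omega_*$. By (4) and Lemma III.2,

$$\limsup_{t\to\infty}|p^1(t)|=|g_N(\zeta(\mathrm i\omega_*))|=(1+o(1))\frac{\mu^{1-N}}{\omega_*^2N^2}.$$

This proves the lower bound.

For the upper bounds, the Cauchy–Schwarz inequality with weight $1+t^2$ and Plancherel's theorem give, for an exponentially decaying scalar function $\varphi$,

$$\Big(\int_0^\infty|\varphi|\,dt\Big)^2\le\frac14\int_{\mathbb R}\big(|\hat\varphi(\mathrm i\omega)|^2+|\hat\varphi'(\mathrm i\omega)|^2\big)\,d\omega. \tag{6}$$

In $\mathcal C_N$ we have $P^{N-1}\Pi=0$. Hence

$$\Phi=\sum_{k=0}^{N-2}\varphi_kP^k\Pi,\qquad \hat\varphi_k(s)=e^{s\tau}\zeta(s)^{-k-1}.$$

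On the imaginary axis, $|\zeta|\ge\max\{\mu,|\omega|-1\}$ and $\zeta'/\zeta$ is bounded. So $|\hat\varphi_k|$ and $|\hat\varphi_k'|$ are at most $c(k+1)\mu^{-k}/(1+|\omega|)$. By (6), $\int|\varphi_k|\le c(k+1)\mu^{-k}$. Summing over $k$ and using $\|P\|\le1$ proves (a).

For (b), we have $\|\hat\Phi(\mathrm i\omega)\|\le1/(|\omega|-2)$ when $|\omega|>3$. When $|\omega|\le3$, the restriction of $M(\mathrm i\omega)$ to $\mathbf 1^\perp$ has norm at most $5$. By Lemma III.1, its determinant has modulus at least $(\rho/8)^{N-1}$. Hence $\|\hat\Phi(\mathrm i\omega)\|\le5^{N-2}(8/\rho)^{N-1}$. Finally, $\|\hat\Phi'\|\le(1+2\tau)\|\hat\Phi\|^2$. Applying (6) to each entry of $\Phi$ proves (b). ∎

Thus the constant $1/2$ in Theorem III.1 cannot be increased, even if $N$ is replaced by any subexponential function. The next result shows that the eigenvalue formula for $\bar\tau$ is equally sensitive. For $0<\epsilon<1/2$, let $\mathcal F_N^\epsilon$ be obtained by replacing the coefficient $1/2$ in $T_1$ by $1/2+\epsilon$. This SCWB digraph has the same links as $\mathcal F_N$, and its Laplacian differs by at most $2\epsilon$ in norm.

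**Theorem III.3** (Fragility of the admissible range). *Fix $\tau\in(1/2,\pi/2)$ and $\theta\in(0,1)$, and let $\epsilon=\theta^N$. The following hold for all large $N$.*

*(a) If $\theta>\mu$, then $\tau$ is not admissible for $\mathcal F_N^\epsilon$.*

*(b) If $\theta<\mu$, then $\tau$ is admissible for every SCWB digraph whose Laplacian is within $2\epsilon$ of that of $\mathcal F_N$.*

*Proof.* Part (b) follows from (2) and Theorem III.2. Indeed, $2\epsilon K<1$ for large $N$, so the perturbed $M(s)$ remains invertible on $\mathbf 1^\perp$ for $\operatorname{Re}s\ge0$.

For (a), write $P_N=UT_1$, where $U$ and $U^\top$ fix $\mathbf e_1$, and let $L=I-P_N$. From $h_1=2(I-T_1)\mathbf e_1$ we get $Uh_1=2L\mathbf e_1$ and $h_1^\top=2\mathbf e_1^\top L$. The perturbed matrix is therefore

$$P_N-\epsilon Uh_1h_1^\top=P_N-4\epsilon L\mathbf e_1\mathbf e_1^\top L .$$

By the matrix determinant lemma, its characteristic polynomial is

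$$(\zeta-1)\big(\zeta^{N-1}+4\epsilon N^{-2}b_N(\zeta)\big),\qquad b_N(\zeta)=N^2\zeta^{N-1}\mathbf e_1^\top L^2(\zeta I-P_N)^{-1}\mathbf e_1 .$$

Substituting $L=(1-\zeta)I+(\zeta I-P_N)$ gives $b_N=N^2\zeta^{N-1}[(1-\zeta)^2g_N+O(1)]$ in the unit disk. By Lemma III.2, $b_N\to1$ locally uniformly there.

The set $\Omega=\{1+se^{s\tau}:\operatorname{Re}s>0\}$ is open, connected and unbounded, and it has points of modulus arbitrarily close to $\mu$. It therefore contains a point $\zeta_0$ with $|\zeta_0|=\theta$. Let $\zeta_N$ be an $(N-1)$th root of $-4\epsilon N^{-2}$ nearest to $\zeta_0$. Then $\zeta_N\to\zeta_0$.

For $\zeta=\zeta_N(1+\eta/N)$,

$$\zeta_N^{1-N}\big(\zeta^{N-1}+4\epsilon N^{-2}b_N(\zeta)\big)\longrightarrow e^\eta-1$$

uniformly on $|\eta|\le1$. By Hurwitz's theorem, the perturbed matrix has an eigenvalue tending to $\zeta_0$. For large $N$ this eigenvalue lies in $\Omega$, and it gives a characteristic root with positive real part. ∎

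Exponential error is not confined to one choice of weights. A *chain of length $\ell$ and weight $w$* consists of distinct agents $v_1,\dots,v_{\ell+1}$ such that, for $j\le\ell$, the only out-neighbor of $v_j$ is $v_{j+1}$, with weight $w$. The rest of the network feeds back into the chain, so the usual cascade argument does not apply. We use a sensitivity argument in the style of [17], [10].

**Theorem III.4** (A local obstruction). *Fix $w\in(0,1]$ and $\tau>1/(2w)$. There are $c$ and $\ell_0$, depending only on $w$ and $\tau$, with the following property. If a SCWB digraph with $\mathsf d^{\max}\le1$ contains a chain of weight $w$ and length $\ell\ge\ell_0$, and $\tau$ is admissible, then $\Gamma\ge e^{c\ell}$.*

*Proof.* For $\operatorname{Re}s>0$, let $y_j(s)$ be the $v_j$-entry of $(sI+e^{-s\tau}L)^{-1}\mathbf e_{v_\ell}$, with the inverse taken on $\mathbb C^N$. These functions are analytic. Put $\zeta_w(s)=1+se^{s\tau}/w$. The rows of the chain read

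$$\zeta_wy_j=y_{j+1}\quad(j<\ell),\qquad \zeta_wy_\ell=y_{\ell+1}+e^{s\tau}/w .$$

Consequently,

$$S(s):=1+we^{-s\tau}(y_{\ell+1}-y_1)=we^{-s\tau}(\zeta_w^\ell-1)\,y_1 .$$

We have $y_{\ell+1}-y_1=(\mathbf e_{v_{\ell+1}}-\mathbf e_{v_1})^\top\hat\Phi\,\mathbf e_{v_\ell}$. Thus (2) gives $|S|\le1+2\Gamma$. Also, $\|\hat\Phi(5)\|\le1/3$ gives $|S(5)|\ge1/2$.

Since $w\tau>1/2$, we have $|\zeta_w(\mathrm i\omega)|<1$ for small $\omega\ne0$. By continuity and connectedness, $|\zeta_w|=1$ at some point of the open right half-plane. Fix a closed disk $D$ about this point, inside that half-plane. By the open mapping theorem, $\zeta_w(D)$ contains an arc of the unit circle, of length $2\pi a$ for some $a>0$. This arc contains at least $a\ell-1$ solutions of $\zeta^\ell=1$. So $S$ has at least $a\ell-1$ distinct zeros in $D$.

On $D$ we have $|(5-s)/(5+\bar s)|\le b$ for some $b<1$. Dividing $S$ by the Blaschke product of these zeros and applying the maximum principle gives

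$$\tfrac12\le|S(5)|\le(1+2\Gamma)\,b^{a\ell-1}.$$

Since $a$ and $b$ depend only on $w$ and $\tau$, the claim follows. ∎

The Appendix shows that arbitrarily long chains do occur at admissible delays above $1/2$. It also derives superpolynomial error for digraphs with weights $0$ and $1$.

### B. Discrete-time case

By [1, Lemma III.4], a delay $d\ge1$ is admissible for (3) on $\mathcal C_N$ when $0<\delta<2\sin\frac{\pi}{4d+2}$. The degree bound of [1, Lemma III.5] corresponds to $\delta(2d+1)\le1$. Define

$$\zeta_d(\xi)=1+\xi^d(\xi-1)/\delta,\qquad \nu=\min_{|\xi|=1}|\zeta_d(\xi)|.$$

**Theorem III.5** (Tracking of (3) in $\mathcal C_N$). *Fix $d\ge1$ and $0<\delta<2\sin\frac{\pi}{4d+2}$. The constants below depend only on $d$ and $\delta$.*

*(a) If $\delta(2d+1)\le1$, then $\sup_{\mathcal C_N}\Gamma\le cN^2$.*

*(b) If $\delta(2d+1)>1$, then $0<\nu<1$ and, for all large $N$,*

$$c_1N^{-2}\nu^{-N}\le\Gamma(\mathcal F_N)\le\sup_{\mathcal C_N}\Gamma\le c_2N\nu^{-N}.$$

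*For $d=1$, case (b) is $1/3<\delta<1$, and $\nu^2=1-(3\delta-1)^2/(4\delta^3)$.*

*Proof.* The error satisfies $p(k+1)=p(k)-\delta Lp(k-d)+\Pi\Delta r(k)$. Its transfer function is

$$\delta^{-1}\xi^d(\zeta_d(\xi)I-P)^{-1}\Pi=\sum_{k=0}^{N-2}f_k(\xi)P^k\Pi,\qquad f_k=\delta^{-1}\xi^d\zeta_d^{-k-1}.$$

Admissibility means that $\zeta_d$ has no zero in $|\xi|\ge1$, so $\nu>0$. For $\xi=e^{2\mathrm i\alpha}$,

$$|\zeta_d|^2=1+4\delta^{-2}\sin\alpha\,\big(\sin\alpha-\delta\sin((2d+1)\alpha)\big). \tag{7}$$

We have $|\sin((2d+1)\alpha)|\le(2d+1)|\sin\alpha|$, with asymptotic equality as $\alpha\to0$. Hence $\nu=1$ in case (a) and $\nu<1$ in case (b).

On the unit circle, $|f_k|+|f_k'|\le c(k+1)\nu^{-k}$. The Cauchy–Schwarz inequality and Parseval's identity give a bound of the same form for the $\ell^1$ norm of the impulse response of $f_k$. Summing over $k$ proves both upper bounds.

In case (b), let $e^{\mathrm i\omega_*}\ne1$ attain $\nu$. Take $\Delta r^1(k)=\cos\omega_*k$, with all other references zero. The steady-state error of agent 1 on $\mathcal F_N$ is a sampled sinusoid of amplitude $\delta^{-1}|g_N(\zeta_d(e^{\mathrm i\omega_*}))|$. The limit superior of its modulus is at least $1/\sqrt2$ times this amplitude. Lemma III.2 gives the lower bound.

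For $d=1$ and $y=4\sin^2\alpha$, the right side of (7) is $1+y^2/\delta-y(3\delta-1)/\delta^2$. Its minimum, at $y=(3\delta-1)/(2\delta)$, is the stated value. ∎

## IV. Numerical Examples

The values below are evaluations of the formulas above. For six agents, the folded ring is given by

$$P_6=\begin{bmatrix}
1/2&1/2&0&0&0&0\\
1/6&1/6&1/6&1/2&0&0\\
1/3&1/3&1/12&1/4&0&0\\
0&0&3/20&1/20&2/15&2/3\\
0&0&3/5&1/5&1/30&1/6\\
0&0&0&0&5/6&1/6
\end{bmatrix}.$$

*Continuous-time case:* For $\tau=0.6$, $0.8$ and $1$, the growth factor $1/\mu$ per added agent is about $1.08$, $1.51$ and $2.33$. All three delays are well below $\bar\tau\approx1.57$.

*Discrete-time case:* Take $d=1$ and $\delta=1/2$, so that $\nu=1/\sqrt2$. The complete graph and the folded ring have the same characteristic roots, all of modulus $1/\sqrt2$. On the complete graph, the impulse response is $1,1,\frac12,0,-\frac14,-\frac14,-\frac18,0,\dots$, so $\Gamma=10/3$ for every $N$. On the folded ring, the input $\Delta r^1(k)=\cos\omega_*k$ with $\cos\omega_*=3/4$ gives the following error amplitudes at agent 1.

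| $N$ | 41 | 61 | 101 |
|---|---|---|---|
| Amplitude | $6.3\times10^2$ | $2.9\times10^5$ | $1.1\times10^{11}$ |

## V. Conclusions

We studied the worst-case tracking error of a dynamic average consensus algorithm over SCWB digraphs with a common constant delay. The degree bound of [1] is the exact limit up to which the convergence rate controls this error within a polynomial factor. Beyond it, even a sparse weighted digraph with the spectrum of the complete graph can have exponential error. We found the optimal exponent in the class $\mathcal C_N$, in both continuous and discrete time. We did not determine the polynomial prefactor, the optimal exponent for other spectra, or the worst case for unweighted digraphs of bounded degree.

## Appendix: Long Chains and Unweighted Digraphs

**Lemma A.1** (Chains in $\mathcal C_N$). *For every $m\ge2$, some digraph in $\mathcal C_{m^3}$ contains a chain of length $m-1$ and weight $1$.*

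*Proof.* For each $(a,b)\in\{1,\dots,m\}^2$, take a directed path on $a$ nodes with unit weights. Let $X$ be the set of the $m^2$ first nodes, and let $Y$ be a further set of $m^2(m-1)/2$ nodes. The last node of path $(a,b)$ spreads weight $1$ uniformly over $X$ if $b\ge a$, and over $Y$ otherwise. Each node of $Y$ spreads weight $1/m$ uniformly over $X$ and weight $1-1/m$ uniformly over $Y$. Exactly $m(m+1)/2$ pairs have $b\ge a$, so the resulting $m^3\times m^3$ matrix $P$ is doubly stochastic.

This matrix is the nilpotent shift along the paths plus a matrix of rank at most two. Put

$$F=\frac1{m^2}\sum_{a=1}^m(m-a+1)\xi^a,\qquad H=\frac1m\sum_{a=1}^m\xi^a .$$

Then $(1-\xi)F=\frac{\xi}{m}(1-H)$, and the matrix determinant lemma gives

$$\det(I-\xi P)=\det\begin{bmatrix}1-F&-(H-F)\\-\xi/m&1-\xi+\xi/m\end{bmatrix}=1-\xi .$$

Hence the digraph belongs to $\mathcal C_{m^3}$. Any path with $a=m$ is the required chain. ∎

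**Lemma A.2** (Weights 0 and 1). *Fix $\tau\in(1/2,\pi/2)$. For infinitely many $N$ there are a SCWB digraph with weights $0$ and $1$, whose degree grows with $N$, and a gain $\beta$ such that the scaled digraph is in $\mathcal C_N$ and $\Gamma\ge\exp(cN^{1/7})$.*

*Proof.* With $P$ as above and $k=m^3(m-1)$, the matrix $kP$ has integer entries. It is the adjacency matrix of a $k$-regular directed multigraph. Let $U_{ev}=1$ if edge $e$ ends at $v$, let $V_{ve}=1$ if $e$ starts at $v$, and let all other entries be zero.

Then $VU=kP$, and $UV$ is the $0/1$ adjacency matrix of the line digraph, on $N=km^3<m^7$ nodes. The two products have the same nonzero eigenvalues, and deleting loops does not change the Laplacian. With $\beta=1/k$, the line digraph therefore lies in $\mathcal C_N$.

Finally, $(I-UV/k)U=U(I-P)$ and $U^\top U=kI$. So $U/\sqrt k$ maps inputs and error trajectories of the original digraph isometrically to those of the line digraph, and the tracking gain does not decrease. By Theorem III.4, this gain is at least $e^{c(m-1)}$ for large $m$. ∎
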